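# Joint quantile regression in vector-valued RKHSs: generalization beyond the trace

Claude

*Autonomous unpublished manuscript*

## Abstract

When $p$ conditional quantiles are learned from $n$ observations in a ball of radius $c$ of a vector-valued RKHS, the known uniform generalization bound has a complexity term of order $c\sqrt{p\kappa/n}$, where $\kappa$ bounds the trace of the kernel. For every matrix-valued kernel, we divide this term by a factor of order $\sqrt{\log r/\log\log r}$, where $r$ is the effective rank of the kernel. No logarithm of $n$ or $p$ is paid, and the intercept may be learned. We also show that no power of $r$ can be gained in general, and that the gain is false for some separable Lipschitz losses, so that Lipschitz contraction cannot deliver it. For decomposable kernels the gain can reach order $\sqrt p$, and we determine the worst-case gap up to a universal constant for every output matrix.

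## 1 Introduction

Given a pair $(X,Y)$ of random variables with $Y$ real, several quantiles of $Y\mid X$ say much more about the response than its conditional mean. Sangnier, Fercoq and d'Alché-Buc [19] estimate $p$ such quantiles at once, by minimizing a sum of pinball losses in a vector-valued Reproducing Kernel Hilbert Space (RKHS). Their main guarantee bounds the difference between true and empirical risks, uniformly over a ball of this space.

That guarantee sees the kernel only through its trace. It therefore gives the same value to $p$ identical outputs and to $p$ orthogonal ones, although the link between outputs is the purpose of the method. It also fixes the intercept in advance, whereas the estimator fits it to the data.

The trace comes from a contraction inequality, which uses only the Lipschitz continuity of the loss. We follow another route. A sum of many pinball losses, evaluated in nearly orthogonal directions, can be estimated from a noisy copy of the hypothesis with an error well below the noise level. A noisier copy carries less information about the sample, and this yields a smaller complexity.

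The contributions of this work are: **i)** a uniform bound for all matrix-valued kernels, whose complexity term improves on that of [19] by an unbounded factor as the effective rank grows, and which covers a learned intercept; **ii)** the exact worst-case order of the gap for decomposable kernels; **iii)** a lower bound showing that the general result is optimal up to a subpolynomial factor in the effective rank; **iv)** an example showing that separability and Lipschitz continuity of the loss do not suffice for i).

## 2 Problem definition

### 2.1 Joint quantile regression

Let $\mathcal Y=[-a,a]$ and let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of $(X,Y)\in\mathcal X\times\mathcal Y$. For levels $\boldsymbol\tau\in(0,1)^p$, the pinball loss of $v\in\mathbb R^p$ is
$$\ell_{\boldsymbol\tau}(v)=\sum_{j=1}^p\max\big(\tau_jv_j,(\tau_j-1)v_j\big)=\tfrac12\|v\|_1+\sum_{j=1}^p(\tau_j-\tfrac12)v_j. \tag{1}$$
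A hypothesis $h:\mathcal X\to\mathbb R^p$ has risk $R(h)=\mathbb E\,\ell_{\boldsymbol\tau}(Y\mathbb 1-h(X))$ and empirical risk $\hat R_n(h)=\frac1n\sum_i\ell_{\boldsymbol\tau}(Y_i\mathbb 1-h(X_i))$. The *gap* of a class $\mathcal S$ is
$$\Delta(\mathcal S)=\sup_{h\in\mathcal S}\big(R(h)-\hat R_n(h)\big).$$
Throughout, $\|\cdot\|$ is the Euclidean norm and $C$ is a universal constant, which may change from line to line.

### 2.2 Matrix-valued kernel

Let $K$ be a measurable kernel with values in $\mathbb R^{p\times p}$ and a separable RKHS $\mathcal K_K$. Write $K_xv=K(\cdot,x)v$, so that $\langle f(x),v\rangle=\langle f,K_xv\rangle_{\mathcal K}$. The classes of interest are
$$\mathcal F=\{f\in\mathcal K_K:\|f\|_{\mathcal K}\le c\},\qquad \mathcal H=\{f+b:f\in\mathcal F,\ b\in\mathbb R^p\}.$$
We assume that, for some $0<\lambda\le\kappa$,
$$\sup_x\operatorname{tr}K(x,x)\le\kappa,\qquad \sup_x\|K(x,x)\|_{\rm op}\le\lambda. \tag{2}$$
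The second condition always holds with $\lambda=\kappa$. We call $r=\kappa/\lambda$ the *effective rank*, and set
$$\beta^2=\sup_x\max_{s\in\{\pm1\}^p}s^\top K(x,x)s\le\frac{p\kappa}{r},\qquad \omega(r)=\sqrt{\frac{\log(e\log(er))}{\log(er)}}.$$
The function $\omega$ decreases from $\omega(1)=1$ to $0$.

### 2.3 Related work

The closest result is [19, Theorem 4.1]. For a fixed $b\in\mathcal Y^p$, it gives with probability at least $1-\delta$
$$\Delta(\mathcal F+b)\le2\sqrt2\,c\sqrt{\frac{p\kappa}n}+(2pa+c\sqrt{p\kappa})\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{3}$$
Its proof rests on Maurer's vector contraction [17]. Later bounds for vector-valued classes [8, 21] depend more mildly on $p$, but are proportional to the $\ell_\infty$-Lipschitz constant of the loss. Here this constant is at least $p/2$, so for a kernel with unit diagonal they do not go below the order $cp/\sqrt n$ of (3). Stability arguments [9, 3] avoid the trace, but they concern the regularized minimizer and are not uniform.

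With a decomposable kernel, the loss resembles a network with one hidden layer. For such networks, Daniely and Granot [6] and Lei and Xie [13] obtain bounds that depend only logarithmically on the width. As in [13], our proof of Theorem 3.2 factors out the sum of the norms of the units. This device gains nothing in general when the coordinates share their parameters, as they may for an arbitrary kernel.

The proof of Theorem 3.1 borrows several ideas. Estimating an $\ell_1$ norm below the noise level, through an unbiased estimator of a smooth approximation, is due to Lepski, Nemirovski and Spokoiny [14]; see also Cai and Low [5]. Unbiased estimators are used for complexity bounds in [6]. Chaining mutual information is due to Asadi, Abbe and Verdú [1], and its links with transport inequalities are developed in [2, 15]. The principle that many disjoint ways of reading a bit limit the number of stored bits is that of Katz and Trevisan [10]. Our lower bound uses Reed–Muller codes; the relation between locally decodable codes and failures of uniform convergence was brought out by Briët, Dvir and Gopi [4]. Feldman [7] uses codes in lower bounds for general convex losses.

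## 3 Theoretical analysis

### 3.1 Arbitrary kernels

**Theorem 3.1** (Generalization). *Let $K$ satisfy (2) and let $\delta\in(0,1]$. For a fixed $b\in\mathcal Y^p$, with probability at least $1-\delta$,*
$$\Delta(\mathcal F+b)\le\min\{2,C\omega(r)\}\,c\sqrt{\frac{p\kappa}n}+(2pa+c\beta)\sqrt{\frac{\log(1/\delta)}{2n}}.$$
*For an unconstrained intercept, with probability at least $1-\delta$,*
$$\forall h\in\mathcal H,\quad R(h)\le\hat R_n(h)+C\omega(r)\,c\sqrt{\frac{p\kappa}n}+\frac{pa}{\sqrt n}+2(pa+c\beta)\sqrt{\frac{\log(1/\delta)}{2n}}.$$
*Without their last terms, these bounds hold for the expected gaps.*

*Sketch of proof (full derivation in Appendices A.1 and A.2).* After symmetrization, we observe the maximizing hypothesis through a sequence of Gaussian channels. At each scale, the losses can be estimated although the noise variance is about $\log r$ times the squared precision. The channels are fitted to the second moment of the maximizer, which makes both the informations and the errors summable over all scales. □

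The first bound is smaller than (3) term by term. When $K(x,x)=I$, the complexity drops from $cp/\sqrt n$ to order $cp\sqrt{\log\log p/(n\log p)}$, and the coefficient $cp$ in the confidence term drops to $c\sqrt p$. For such a kernel, a function whose coordinates all have size $a$ needs $c\ge a\sqrt p$, so the terms in $pa$ are then of lower order.

### 3.2 Decomposable kernels

The experiments of [19] use kernels $K(x,x')=k(x,x')B$, where $k$ is a scalar kernel and $B$ is positive semi-definite. Normalize $\sup_xk(x,x)=1$, so that $\beta^2=\max_{s\in\{\pm1\}^p}s^\top Bs$.

**Theorem 3.2** (Decomposable kernels). *For $K=kB$, we have $\mathbb E\Delta(\mathcal H)\le(8c\beta+pa)/\sqrt n$ and, with probability at least $1-\delta$,*
$$\Delta(\mathcal H)\le\frac{8c\beta+pa}{\sqrt n}+2(pa+c\beta)\sqrt{\frac{\log(1/\delta)}{2n}}.$$
*Conversely, suppose that $k(x,x)=k(x',x')=1$ and $|k(x,x')|\le1/2$ for two inputs $x,x'$. Then, for every $B$ and $\boldsymbol\tau$, some distribution satisfies $\mathbb E\Delta(\mathcal H)\ge(c\beta+pa)/(16\sqrt n)$ for all $n$.*

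*Sketch of proof (full derivation in Appendix A.3).* By homogeneity, one scalar process controls all coordinates. Grothendieck's inequality bounds the sum of the norms of these coordinates. The lower bound uses distributions with two atoms. □

For the matrix $B_{jj'}=\exp(-\gamma(\tau_j-\tau_{j'})^2)$ of [19], $\beta^2$ is the sum of the entries. With $\tau_j=j/(p+1)$, it is at most $p\big(1+(p+1)\sqrt{\pi/\gamma}\big)$. Thus $\beta$ goes from $p$ for parallel curves to $\sqrt p$ for independent ones, while $\sqrt{p\kappa}=p$ for all $\gamma$.

### 3.3 Lower bounds

Theorem 3.2 does not extend to arbitrary kernels.

**Theorem 3.3** (No polynomial gain). *Let $1\le r=\kappa/\lambda\le p$. There are a kernel satisfying (2) on a finite set, and a distribution with $Y=0$, such that for all $\boldsymbol\tau$ and all $n\ge r$,*
$$\mathbb E\Delta(\mathcal F)\ge(er)^{-C\omega(r)}\,c\sqrt{\frac{p\kappa}n}.$$

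*Sketch of proof (full derivation in Appendix A.4).* The hypotheses are Reed–Muller codewords. Each line through a point provides one output, whose absolute value is correlated with the bit stored at that point. □

Hence, for $n\ge r$, the worst case of $\mathbb E\Delta(\mathcal F)$ under (2) has the order $c\sqrt{p\kappa/n}$ if and only if the effective rank stays bounded.

The last result shows that the gain of Theorem 3.1 requires more than Lipschitz continuity. Convexity is enough, by Remark A.6.

**Proposition 3.4** (Lipschitz losses). *Let $p$ be a power of two and $c=1$. There are a kernel with $K(x,x)=I$, a distribution of $X$ and $1$-Lipschitz functions $\chi_1,\dots,\chi_p$ such that, for $n\ge9^p$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_{j=1}^p\Big(\mathbb E\chi_j(f_j(X))-\frac1n\sum_{i=1}^n\chi_j(f_j(X_i))\Big)\ge\frac{p}{10\sqrt n}.$$

*Sketch of proof (full derivation in Appendix A.4).* At $p$ different scales, the slopes of the $\chi_j$ follow the $p$ rows of a Hadamard matrix. □

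## 4 Conclusion

The trace bound for joint quantile regression can be improved for every kernel of large effective rank, even when the intercept is learned. For decomposable kernels, the worst-case order is $(c\beta+pa)/\sqrt n$. For arbitrary kernels, our upper and lower bounds have the same exponents but do not match: the best factor in front of $c\sqrt{p\kappa/n}$ lies between $(er)^{-C\omega(r)}$ and $C\omega(r)$. Its exact order remains open, and we have not optimized the constant $C$.

# Supplementary material

## A Detailed proofs

Below, the $\epsilon_i$ are independent uniform signs and $g$ is a standard Gaussian vector of $\mathbb R^n$. For $T\subset\mathbb R^n$, let $\mathcal G(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$. Besides symmetrization, we use the following classical facts [11, 12].

- **Contraction.** Applying $1$-Lipschitz maps to the coordinates of $T$ does not increase $\mathbb E\sup_{v\in T}\langle\epsilon,v\rangle$.
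- **Comparison.** $\mathbb E\sup_{v\in T}\langle\epsilon,v\rangle\le\sqrt{\pi/2}\,\mathcal G(T)$.
- **Lévy's inequality.** Partial sums of independent symmetric variables satisfy $\mathbb E\max_{0\le m\le n}S_m\le\mathbb E|S_n|$.
- **Poincaré's inequality.** $\operatorname{Var}\Psi(G)\le\mathbb E\|\nabla\Psi(G)\|^2$ for a standard Gaussian vector $G$ and a Lipschitz function $\Psi$.

### A.1 Reduction to absolute values

**Lemma A.1.** *Let*
$$A=\mathbb E\sup_{f\in\mathcal F,\,b\in\mathbb R^p}\sum_{i=1}^n\epsilon_i\sum_{j=1}^p\big(|f_j(X_i)+b_j-Y_i|-|b_j-Y_i|\big).$$
*Then $\mathbb E\Delta(\mathcal H)\le A/n+(c\beta+pa)/\sqrt n$ and, with probability at least $1-\delta$,*
$$\Delta(\mathcal H)\le\mathbb E\Delta(\mathcal H)+2(pa+c\beta)\sqrt{\log(1/\delta)/(2n)}.$$
*For a fixed $b\in\mathcal Y^p$, the same holds for $\Delta(\mathcal F+b)$, without the term $pa/\sqrt n$ and with $2pa+c\beta$ in place of $2(pa+c\beta)$.*

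*Proof.* Write the loss of $f+b$ as the loss of the constant $b$ plus an increment. The loss of $b$ is a $p$-Lipschitz function of $Y$. If $F_Y$ and $\hat F_Y$ are the true and empirical distribution functions, then
$$\mathbb E\sup_b\big(R(b)-\hat R_n(b)\big)\le p\int_{-a}^a\mathbb E|F_Y-\hat F_Y|\le pa/\sqrt n.$$
For a fixed $b$, this part has mean zero.

Now symmetrize the increments and use (1). The absolute values contribute $A/n$. With $v=2\boldsymbol\tau-\mathbb 1\in[-1,1]^p$, the linear part contributes
$$\frac cn\,\mathbb E\Big\|\sum_i\epsilon_iK_{X_i}v\Big\|_{\mathcal K}\le\frac{c\beta}{\sqrt n},$$
because $v^\top K(x,x)v\le\beta^2$ by convexity.

Finally, $\|f(x)\|_1=\max_{s\in\{\pm1\}^p}\langle f,K_xs\rangle_{\mathcal K}\le c\beta$. The losses of any $h\in\mathcal H$ at two observations therefore differ by at most $2pa+2c\beta$. For $b\in\mathcal Y^p$, they lie in $[0,2pa+c\beta]$. The bounded differences inequality [16] concludes the proof. □

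### A.2 Generalization

Theorem 3.1 rests on the following estimate.

**Proposition A.2** (Gaussian complexity). *Let $U_1,\dots,U_n\in\mathbb R^{p\times d}$ have rows $u_{ij}$, with $\operatorname{tr}(U_iU_i^\top)\le\kappa$ and $\|U_i\|_{\rm op}^2\le\lambda\le\kappa$. For real numbers $y_{ij}$, define $F(w,b)\in\mathbb R^n$ by*
$$F_i(w,b)=\sum_j|\langle u_{ij},w\rangle+b_j-y_{ij}|.$$
*Then, with $r=\kappa/\lambda$,*
$$\mathbb E\sup_{\|w\|\le1,\,b\in\mathbb R^p}\langle g,F(w,b)-F(0,b)\rangle\le C\omega(r)\sqrt{np\kappa}.$$

We first establish three lemmas. Mutual information is denoted $\mathsf I$.

**Lemma A.3** (Decoupling). *Let $Z$ be a random vector, and let $T_z=\{v(z,b):b\in\mathbb R^p\}\subset\mathbb R^n$ with $v$ continuous. If $V\in T_Z$ almost surely, then*
$$\mathbb E\langle g,V\rangle\le\mathbb E\,\mathcal G(T_Z)+\sqrt{2\,\mathsf I(g;Z)\,\mathbb E\|V\|^2},$$
*whenever the quantities on the right are finite. Here $\mathcal G(T_Z)$ is the function $z\mapsto\mathcal G(T_z)$ evaluated at $Z$.*

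*Proof.* Talagrand's inequality [20] states that any law $\nu$ can be coupled with the standard Gaussian law $\gamma_n$ at mean squared distance at most $2\,\mathrm{KL}(\nu\|\gamma_n)$. Apply it to the law of $g$ given $Z$. On an enlarged probability space, we obtain a standard Gaussian vector $g'$, independent of $Z$, with $\mathbb E\|g-g'\|^2\le2\,\mathsf I(g;Z)$. It remains to take expectations in
$$\langle g,V\rangle\le\sup_{v\in T_Z}\langle g',v\rangle+\|g-g'\|\,\|V\|.\qquad\square$$

**Lemma A.4** (One intercept). *Let $h_1,\dots,h_n:\mathbb R\to\mathbb R$ be absolutely continuous, with finite variations $v_i=\int|h_i'|$. Then $\mathbb E\sup_{b\in\mathbb R}\sum_ig_ih_i(b)\le(\sum_iv_i^2)^{1/2}$.*

*Proof.* Constants contribute nothing, so we may assume that $h_i(-\infty)=0$ and $v_i>0$. Draw independent $\xi_i$ with densities $|h_i'|/v_i$. Then $h_i(b)=v_i\,\mathbb E[\operatorname{sign}(h_i'(\xi_i))\mathbf 1_{\xi_i\le b}]$. By Jensen's inequality, we can move this expectation outside the supremum. Given the $\xi_i$, the supremum is the maximum of the partial sums of the variables $\pm v_ig_i$, ordered by the $\xi_i$. Lévy's inequality gives the result. □

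**Lemma A.5** (Smoothing). *There are smooth functions $\phi$ and $\psi_\nu$, for $\nu\ge0$, such that:*

*(a) if $\zeta\sim\mathcal N(0,\nu)$, then $\mathbb E\psi_\nu(t+\zeta)=\phi(t)$ and $\mathbb E\psi_\nu'(t+\zeta)=\phi'(t)$;*

*(b) $\big|\phi(t)-|t|\big|\le C\min(|t|,1/|t|)$ and $\|\phi'\|_\infty+\|\phi''\|_\infty+\|\phi''\|_{L^1}\le C$;*

*(c) $\psi_\nu$ is Lipschitz and $\|\psi_\nu''\|_\infty+\|\psi_\nu'-\operatorname{sign}\|_{L^1}\le Ce^\nu$.*

*Proof.* Fix a real even Schwartz function $\varrho$ of integral $1$, whose Fourier transform is supported in $[-1,1]$. The function $\rho(t)=2\varrho(t)-\frac12\varrho(t/2)$ has the same properties, and also $\int|t|\rho(t)\,dt=0$. Define
$$\hat\rho_\nu(\theta)=e^{\nu\theta^2/2}\hat\rho(\theta),\qquad \psi_\nu=|\cdot|*\rho_\nu,\qquad\phi=\psi_0.$$
Convolving $\rho_\nu$ with $\mathcal N(0,\nu)$ gives $\rho$, which proves (a).

The derivatives of $\hat\rho_\nu$ of order at most four are bounded by $C(1+\nu)^4e^{\nu/2}$. Hence $|\rho_\nu(t)|\le Ce^\nu(1+|t|)^{-4}$. The functions $\psi_\nu$ are even, $\psi_\nu''=2\rho_\nu$, and for $t>0$,
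$$\psi_\nu'(t)-1=-2\int_t^\infty\rho_\nu,\qquad \phi(t)-t=2\int_t^\infty(z-t)\rho(z)\,dz.$$
Together with $\phi(0)=0$, these identities give (b) and (c). □

*Proof of Proposition A.2.* Terms with $u_{ij}=0$ cancel, and we omit them from all sums. By monotone convergence, it is enough to treat a finite set of pairs $(w,b)$. Let $(W,\hat b)$ be a maximizer, chosen as a measurable function of $g$. Set
$$L=1+\tfrac18\log r,\qquad s_l=2^{-l}r^{-1/4}\quad(l\ge0).$$

**Step 1: Gaussian channels.** The matrix $\Sigma=\mathbb E\,WW^\top$ has trace at most $1$. Let $\Pi_l$ be the projector onto its eigenvectors with eigenvalue $\mu\ge s_l^2$. Let $N_l$ have the same eigenvectors as $\Sigma$, with eigenvalues
$$N_l(\mu)=Ls_l^2\min(1,Ls_l^2/\mu)\ \text{ if }\mu\ge s_l^2,\qquad N_l(\mu)=0\ \text{ otherwise}.$$
Take standard Gaussian vectors $G_l\in\mathbb R^d$, independent of each other and of $g$, and define
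$$Z_l=\Pi_lW+N_l^{1/2}G_l,\qquad \mathsf I_l=\mathsf I(g;Z_l).$$
By construction,
$$\mathbb E(Z_l-W)(Z_l-W)^\top=(I-\Pi_l)\Sigma+N_l\preceq Ls_l^2I. \tag{4}$$
For a given $\mu$, at most $1+\log_4L$ indices satisfy $s_l^2\le\mu\le Ls_l^2$. Summing geometric series over the other indices yields
$$\sum_ls_l^{-2}(I-\Pi_l)\Sigma\preceq\tfrac43I,\qquad\sum_ls_l^{-2}N_l\preceq CL^2I. \tag{5}$$

Gaussian laws maximize entropy for a given second moment. Therefore $\mathsf I_l\le\frac12\sum_{\mu\ge s_l^2}\log(1+\mu/N_l(\mu))$, where eigenvalues are counted with multiplicity. For $\mu\ge s_l^2$, put $x_l=\mu/(Ls_l^2)$. The quantity $s_l^2\log(1+\mu/N_l(\mu))$ is at most $\mu/L$ when $x_l\le1$. It equals $(\mu/L)\,x_l^{-1}\log(1+x_l^2)$ when $x_l>1$. Since $x_{l+1}=4x_l$ and $\operatorname{tr}\Sigma\le1$,
$$\sum_ls_l^2\,\mathsf I_l\le C\,\frac{\log(eL)}L\le C\omega(r)^2. \tag{6}$$

**Step 2: estimation of the losses.** Let $\sigma_{ijl}=s_l\|u_{ij}\|$ and $\nu_{ijl}=u_{ij}^\top N_lu_{ij}/\sigma_{ijl}^2\le L$. Define
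$$F_i^l(z,b)=\sum_j\sigma_{ijl}\,\psi_{\nu_{ijl}}\Big(\frac{\langle u_{ij},z\rangle+b_j-y_{ij}}{\sigma_{ijl}}\Big),\qquad D_l=\mathbb E\|F^l(Z_l,\hat b)-F(W,\hat b)\|^2.$$
We claim that
$$\sum_ls_l^{-2}D_l\le Cnp\kappa. \tag{7}$$
Fix $i$ and drop it from the notation. We show that this coordinate contributes at most $Cp\kappa$, by splitting its error into bias and variance given $g$. Write
$$t_j=\langle u_j,W\rangle+\hat b_j-y_j,\qquad\eta_{jl}=\langle u_j,(I-\Pi_l)W\rangle,\qquad\zeta_{jl}=\langle u_j,N_l^{1/2}G_l\rangle.$$
The argument of $\psi_{\nu_{jl}}$ is $(t_j-\eta_{jl}+\zeta_{jl})/\sigma_{jl}$, and $\zeta_{jl}/\sigma_{jl}\sim\mathcal N(0,\nu_{jl})$ is independent of $g$. By (5),
$$\sum_l\mathbb E\eta_{jl}^2/\sigma_{jl}^2\le\tfrac43,\qquad\sum_l\nu_{jl}\le CL^2. \tag{8}$$

*Bias.* By Lemma A.5(a), the conditional mean of the estimator is $\sum_j\sigma_{jl}\phi((t_j-\eta_{jl})/\sigma_{jl})$. By Lemma A.5(b) and the Cauchy–Schwarz inequality, the squared bias is at most
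$$Cp\,s_l^2\sum_j\|u_j\|^2\bigg[\frac{\eta_{jl}^2}{\sigma_{jl}^2}+\min\Big(\frac{|t_j|}{\sigma_{jl}},\frac{\sigma_{jl}}{|t_j|}\Big)^2\bigg].$$
The ratio $|t_j|/\sigma_{jl}$ doubles at each step, so the squared minima have a bounded sum over $l$. They vanish if $t_j=0$. With (8), the bias contributes at most $Cp\kappa$.

*Variance.* Define $v_l,e_l\in\mathbb R^p$ by
$$(v_l)_j=\phi'(t_j/\sigma_{jl}),\qquad(v_l+e_l)_j=\psi_{\nu_{jl}}'\big((t_j-\eta_{jl}+\zeta_{jl})/\sigma_{jl}\big),$$
with zeros at omitted coordinates. By Poincaré's inequality in $G_l$, the expected conditional variance is at most
$$2\,\mathbb E\|N_l^{1/2}U^\top e_l\|^2+2\,\mathbb E\|N_l^{1/2}U^\top v_l\|^2. \tag{9}$$

Given $g$, the variable $(v_l+e_l)_j$ has mean $\phi'((t_j-\eta_{jl})/\sigma_{jl})$. Its variance is at most $Ce^{2L}\nu_{jl}$, by Lemma A.5(c). Thus
$$\mathbb E(e_l)_j^2\le Ce^{2L}\nu_{jl}+C\,\mathbb E\eta_{jl}^2/\sigma_{jl}^2,$$
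and (8) gives $\sum_l\mathbb E\|e_l\|^2\le CpL^2e^{2L}$. Moreover, $\|N_l^{1/2}U^\top\|_{\rm op}^2\le Ls_l^2\lambda$. Since $e^{2L}=e^2r^{1/4}$, the first term of (9) contributes at most $Cp\lambda L^3e^{2L}\le Cp\kappa$.

For the second term, fix $g$. We have $\|v_l\|_\infty\le C$. As $t_j/\sigma_{jl}$ is monotone in $l$,
$$\sum_l\|v_{l+1}-v_l\|_1\le p\|\phi''\|_{L^1}\le Cp.$$
Group the indices $l$ according to the integer part of $\frac{\sqrt r}p\sum_{m<l}\|v_{m+1}-v_m\|_1$. There are at most $C\sqrt r$ groups. Let $\bar v_l$ be the first vector in the group of $l$. Then $\|v_l-\bar v_l\|_1\le p/\sqrt r$, hence $\|v_l-\bar v_l\|^2\le Cp/\sqrt r$.

Applying (5) within each group, where $\bar v_l$ is constant and $\|U^\top\bar v_l\|^2\le Cp\lambda$, gives
$$\sum_ls_l^{-2}\|N_l^{1/2}U^\top\bar v_l\|^2\le C\sqrt r\,L^2p\lambda=\frac{CL^2p\kappa}{\sqrt r}.$$
Applying (5) again,
$$\sum_ls_l^{-2}\|N_l^{1/2}U^\top(v_l-\bar v_l)\|^2\le\frac{Cp}{\sqrt r}\sum_ls_l^{-2}\operatorname{tr}(UN_lU^\top)\le\frac{CL^2p\kappa}{\sqrt r}.$$
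Since $L^2\le C\sqrt r$, this proves (7).

**Step 3: the intercept.** Define
$$V^0(b)=F^0(Z_0,b)-F(0,b),\qquad V^l(b)=F^l(Z_l,b)-F^{l-1}(Z_{l-1},b)\quad(l\ge1),$$
and let $T_l=\{V^l(b):b\in\mathbb R^p\}$. With $Z_{-1}=0$, this set depends only on $(Z_l,Z_{l-1})$.

The coordinate $V_i^l(b)$ is a sum over $j$ of functions of $b_j$ alone. By Lemma A.5(c), the $j$-th function has variation at most
$$\Lambda_{ijl}=Ce^Ls_l\|u_{ij}\|+2|\langle u_{ij},Z_l-Z_{l-1}\rangle|.$$
The supremum over $b$ splits over $j$, so Lemma A.4 gives
$$\mathcal G(T_l)\le\sum_j\Big(\sum_i\Lambda_{ijl}^2\Big)^{1/2}\le\Big(p\sum_{i,j}\Lambda_{ijl}^2\Big)^{1/2}.$$
By (4) and $\|U_iW\|^2\le\lambda$, we have $\sum_j\mathbb E\Lambda_{ijl}^2\le Ce^{2L}s_l^2\kappa+C\lambda\mathbf 1_{l=0}$. Consequently,
$$\sum_l\mathbb E\,\mathcal G(T_l)\le C(e^Ls_0+r^{-1/2})\sqrt{np\kappa}\le Cr^{-1/8}\sqrt{np\kappa}. \tag{10}$$

**Step 4: chaining.** By (7), $D_l\to0$. Hence $F(W,\hat b)-F(0,\hat b)=\sum_{l\ge0}V^l(\hat b)$ in $L^2$.

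Put $D_{-1}=np\lambda$, which bounds $\|F(W,\hat b)-F(0,\hat b)\|^2$, and $\mathsf I_{-1}=0$. Then $\mathbb E\|V^l(\hat b)\|^2\le2(D_l+D_{l-1})$. The $Z_l$ are independent given $g$, so $\mathsf I(g;Z_l,Z_{l-1})\le\mathsf I_l+\mathsf I_{l-1}$. Lemma A.3 and the Cauchy–Schwarz inequality yield
$$\mathbb E\langle g,F(W,\hat b)-F(0,\hat b)\rangle\le\sum_l\mathbb E\,\mathcal G(T_l)+2\Big(\sum_ls_l^2(\mathsf I_l+\mathsf I_{l-1})\Big)^{1/2}\Big(\sum_l\frac{D_l+D_{l-1}}{s_l^2}\Big)^{1/2}.$$
Note that $s_0^{-2}D_{-1}=np\lambda\sqrt r\le np\kappa$. By (6), (7) and (10), the right-hand side is at most $C(r^{-1/8}+\omega(r))\sqrt{np\kappa}\le C\omega(r)\sqrt{np\kappa}$. □

*Proof of Theorem 3.1.* Condition on the sample. Let $u_{ij}$ be $cK_{X_i}$ applied to the $j$-th basis vector of $\mathbb R^p$, and work in the finite-dimensional span of these vectors. Then $U_iU_i^\top=c^2K(X_i,X_i)$. Proposition A.2, with $y_{ij}=Y_i$, and the comparison inequality give $A\le Cc\,\omega(r)\sqrt{np\kappa}$.

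Since $\beta\le\sqrt{p\kappa/r}\le\omega(r)\sqrt{p\kappa}$, Lemma A.1 yields both bounds with the factor $C\omega(r)$. For a fixed $b$, symmetrization and contraction in each coordinate also give
$$\mathbb E\Delta(\mathcal F+b)\le\frac{2c}n\,\mathbb E\sum_j\Big(\sum_iK(X_i,X_i)_{jj}\Big)^{1/2}\le2c\sqrt{p\kappa/n}.\qquad\square$$

**Remark A.6** (Convex losses). Proposition A.2 remains true when the $j$-th absolute value is replaced by any convex $1$-Lipschitz function $\chi_j$. Indeed, since $\chi_j'$ is monotone, there are $|\alpha_j|\le1$, $\theta_j\in[0,1]$ and a real random variable $\xi_j$ such that
$$\chi_j(t)-\chi_j(t')=\alpha_j(t-t')+\theta_j\,\mathbb E\big[|t-\xi_j|-|t'-\xi_j|\big].$$
The linear part contributes at most $\sqrt{np\lambda}$. For the rest, use Jensen's inequality and apply the proposition with rows $\theta_ju_{ij}$ and offsets $\theta_j(y_{ij}+\xi_j)$.

### A.3 Decomposable kernels

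*Proof of Theorem 3.2.* **Upper bound.** Let $\|\cdot\|_k$ be the norm of the RKHS of $k$. Every $f\in\mathcal F$ can be written $f_j=\sum_m(B^{1/2})_{jm}w_m$, with $\sum_m\|w_m\|_k^2\le c^2$.

The positive semi-definite Grothendieck inequality [18] states that $\sum_{j,j'}B_{jj'}\langle\varphi_j,\varphi_{j'}\rangle\le\frac\pi2\beta^2$ for vectors $\varphi_j$ in the unit ball of a Hilbert space. Take $\varphi_j=f_j/\|f_j\|_k$, or $0$ if $f_j=0$. The Cauchy–Schwarz inequality gives
$$\sum_j\|f_j\|_k=\sum_m\Big\langle w_m,\sum_j(B^{1/2})_{jm}\varphi_j\Big\rangle_k\le\sqrt{\pi/2}\;c\beta. \tag{11}$$

Condition on the sample and order it so that $Y_1\le\dots\le Y_n$. Let $\mathcal M$ be the set of non-decreasing vectors in $[-1,1]^n$, and
$$M=\sup_{\|\varphi\|_k\le1,\ z\in\mathcal M}\sum_i\epsilon_i\big(|\varphi(X_i)-z_i|-|z_i|\big)\ge0.$$
For $|v|\le1$, the value $|v-z|-|z|$ does not change when $z$ is projected onto $[-1,1]$. If $f_j\ne0$, we take $z_i=\operatorname{proj}_{[-1,1]}((Y_i-b_j)/\|f_j\|_k)$ and obtain
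$$\sum_i\epsilon_i\big(|f_j(X_i)+b_j-Y_i|-|b_j-Y_i|\big)\le\|f_j\|_k\,M.$$
This is also true when $f_j=0$.

The extreme points of $\mathcal M$ are the vectors $(-1,\dots,-1,1,\dots,1)$. Lévy's inequality therefore gives $\mathbb E\sup_{z\in\mathcal M}\langle\epsilon,z\rangle\le2\sqrt n$. By contraction applied to each of the two absolute values, $\mathbb EM\le(\sqrt n+2\sqrt n)+2\sqrt n$. With (11), $A\le5\sqrt{\pi/2}\,c\beta\sqrt n\le7c\beta\sqrt n$, and Lemma A.1 applies.

**Lower bound.** Let $(X,Y)$ be uniform on two atoms. Call *contrast* of a hypothesis its loss at the first atom minus its loss at the second. If a class contains hypotheses of contrasts $J$ and $J'$, its expected gap is at least
$$\frac{|J-J'|}{4n}\,\mathbb E\Big|\sum_i\epsilon_i\Big|\ge\frac{|J-J'|}{4\sqrt{2n}},$$
by Khintchine's inequality $\mathbb E|\sum_i\epsilon_i|\ge\sqrt{n/2}$.

First take the atoms $(x,0)$ and $(x',0)$, assuming $\beta>0$. Let $s\in\{\pm1\}^p$ satisfy $s^\top Bs=\beta^2$, put $\theta=k(x,x')$, and define
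$$f=\frac{c\,(K_xs-\theta K_{x'}s)}{\beta\sqrt{1-\theta^2}}.$$
Then $\|f\|_{\mathcal K}=c$, $f(x')=0$ and $\|f(x)\|_1\ge\frac{\sqrt3}2c\beta$. Since $\ell_{\boldsymbol\tau}(v)+\ell_{\boldsymbol\tau}(-v)=\|v\|_1$, one of $\pm f$ has contrast at least $\frac{\sqrt3}4c\beta$. The zero function has contrast $0$, so
$$\mathbb E\Delta(\mathcal F)\ge\frac{\sqrt3\,c\beta}{16\sqrt{2n}}. \tag{12}$$

Next take the atoms $(x,a)$ and $(x,-a)$. The constants $-a\mathbb 1$ and $a\mathbb 1$ have contrasts $2a\sum_j\tau_j$ and $-2a\sum_j(1-\tau_j)$. Thus $\mathbb E\Delta(\mathcal H)\ge pa/(2\sqrt{2n})$. As $16\sqrt{2/3}+2\sqrt2<16$, one of the two distributions has the announced property. □

### A.4 Lower bounds

Let $\hat\pi$ be the empirical distribution of $n$ uniform draws from a set $S$, with $2\le|S|\le n$. Then
$$\mathbb E\sum_{z\in S}\big|\hat\pi_z-1/|S|\big|\ge\sqrt{|S|/(10n)}. \tag{13}$$
Indeed, each centered count has variance $v\ge n/(2|S|)\ge1/2$ and fourth moment at most $3v^2+v\le5v^2$. By Hölder's inequality, its first absolute moment is at least $\sqrt{v/5}$.

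*Proof of Theorem 3.3.* If $r$ is below a universal constant, apply (12) with two inputs, $k(x,x')=0$ and $B=\frac\lambda p\mathbb 1\mathbb 1^\top$, for which $\beta^2=p\kappa/r$. We now assume that $r$ is large.

**The code.** Let $Q$ be the smallest power of two above $\exp\sqrt{\log r\log\log r}$. Put $m=\lfloor\log r/\log Q\rfloor$ and $N=Q^m\le r$. For large $r$, we have $2\le m\le Q/4$. Let $\mathbb F$ be the field with $Q$ elements, and let $S=S_0^m$, where $S_0\subset\mathbb F$ has $\lceil Q/(2m)\rceil$ elements. Thus $|S|\ge N/(2m)^m$.

Let $\mathcal D$ contain one non-zero vector from each one-dimensional subspace of $\mathbb F^m$. Its size $t=(N-1)/(Q-1)$ satisfies $r/Q^2\le t\le N$.

Fix a non-trivial additive character $\vartheta:\mathbb F\to\{\pm1\}$. For each $\varepsilon\in\{\pm1\}^S$, interpolation gives a polynomial $\Phi_\varepsilon$ of total degree at most $m(|S_0|-1)\le Q-2$, with $\vartheta(\Phi_\varepsilon(z))=\varepsilon_z$ on $S$. A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F$. Therefore
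$$\prod_{s\in\mathbb F\setminus\{0\}}\vartheta(\Phi_\varepsilon(z+sv))=\varepsilon_z\qquad(z\in S,\ v\in\mathcal D). \tag{14}$$

**The kernel.** Let $\Xi=\{\xi\in\{\pm1\}^{\mathbb F}:\prod_s\xi_s=1\}$, and let $X$ be uniform on $\mathcal X=S\times\Xi$. Take an orthonormal basis made of vectors $e_z$, $z\in\mathbb F^m$, and $e'_v$, $v\in\mathcal D$. Set
$$u_v(z,\xi)=Q^{-1/2}\Big(\xi_0e'_v+\sum_{s\ne0}\xi_se_{z+sv}\Big).$$
For a given input, these $t$ unit vectors have disjoint supports.

Let $q=\lfloor p/t\rfloor\ge p/(2t)$. The matrix $U(x)$ has $q$ rows equal to $\sqrt{\lambda/q}\,u_v(x)$ for each $v$, and $p-qt$ zero rows. The kernel $K(x,x')=U(x)U(x')^\top$ satisfies $\|K(x,x)\|_{\rm op}=\lambda$ and $\operatorname{tr}K(x,x)=t\lambda\le\kappa$. The class $\mathcal F$ contains $f_\varepsilon=U(\cdot)w_\varepsilon$, where
$$w_\varepsilon=\frac c{\sqrt{N+t}}\Big(\sum_z\vartheta(\Phi_\varepsilon(z))e_z+\sum_ve'_v\Big).$$

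**The gap.** Fix $z$ and $v$, and let $\xi$ be uniform on $\Xi$. By (14), the $Q$ terms of $\xi_0+\sum_{s\ne0}\xi_s\vartheta(\Phi_\varepsilon(z+sv))$ are uniform signs conditioned to have product $\varepsilon_z$. The mean absolute value of this sum is therefore $\alpha_0+\alpha_1\varepsilon_z$, where
$$\alpha_0=\mathbb E\Big|\sum_{s=1}^Q\epsilon_s\Big|,\qquad\alpha_1=\mathbb E\Big[\Big|\sum_{s=1}^Q\epsilon_s\Big|\prod_{s=1}^Q\epsilon_s\Big].$$
For an even integer $y$, $\mathbb E[|y+\epsilon_1+\epsilon_2|\epsilon_1\epsilon_2]=\mathbf 1_{y=0}$. It follows that
$$|\alpha_1|=2^{-(Q-2)}\binom{Q-2}{Q/2-1}\ge\frac1{\sqrt{2Q}}.$$

Averaging over $\pm f_\varepsilon$ shows that, for every $\varepsilon$,
$$\Delta(\mathcal F)\ge\frac12\Big(\mathbb E_X\|f_\varepsilon(X)\|_1-\frac1n\sum_i\|f_\varepsilon(X_i)\|_1\Big).$$
Write $X_i=(z_i,\xi^i)$ and let $\hat\pi$ be the empirical distribution of the $z_i$. Choose $\varepsilon_z$ as a sign of $\alpha_1(1/|S|-\hat\pi_z)$. This choice does not depend on the $\xi^i$, so we may average over them first. With (13),
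$$\mathbb E\Delta(\mathcal F)\ge\frac{c\,t}2\sqrt{\frac{q\lambda}{Q(N+t)}}\;|\alpha_1|\sqrt{\frac{|S|}{10n}}\ge\frac{c\sqrt{p\kappa/n}}{18\,Q^2(2m)^{m/2}}.$$
Both $\log Q$ and $m\log(2m)$ are at most $C\sqrt{\log r\log\log r}\le C\omega(r)\log(er)$, which completes the proof. □

*Proof of Proposition 3.4.* Let $H\in\{\pm1\}^{p\times p}$ be a Hadamard matrix, and let $X$ be uniform on $\prod_{l=1}^p\{1,\dots,9^l\}$. With orthonormal vectors $e_{l,z}$, $1\le z\le9^l$, let $U(x)$ have rows $u_j(x)=p^{-1/2}\sum_lH_{lj}e_{l,x_l}$. The kernel $K(x,x')=U(x)U(x')^\top$ satisfies $K(x,x)=I$.

For any signs $\varepsilon_{l,z}$, the unit vector $p^{-1/2}\sum_{l,z}3^{-l}\varepsilon_{l,z}e_{l,z}$ defines $f\in\mathcal F$ with
$$f_j(x)=\frac1p\sum_lH_{lj}\,\varepsilon_{l,x_l}3^{-l}.$$
For $\zeta\in\{\pm1\}^p$, set
$$\chi_j\Big(\frac1p\sum_l\zeta_l3^{-l}\Big)=\frac1{3p}\sum_lH_{lj}\zeta_l3^{-l}.$$
If two sign vectors first differ at index $l$, the arguments differ by at least $3^{-l}/p$ and the values by at most $3^{-l}/p$. So $\chi_j$ extends to a $1$-Lipschitz function on $\mathbb R$.

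By construction, $\sum_j\chi_j(f_j(x))=\frac13\sum_l3^{-l}\varepsilon_{l,x_l}$. Optimize the signs and apply (13) to each coordinate of $X$. The expected supremum is at least
$$\frac13\sum_{l=1}^p3^{-l}\sqrt{\frac{9^l}{10n}}\ge\frac p{10\sqrt n}.\qquad\square$$
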